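\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Global convergence of over-parameterized EM without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-parameterization is conjectured to make Expectation Maximization (EM) converge globally on Gaussian mixtures. We prove this for every mixture of identity-covariance Gaussians, in every dimension and with no separation assumption, when the data are recorded with finite precision. Started from $m$ random components with free weights, population EM converges to the true mixing measure with probability at least $1-Ce^{-cm}$. The algorithm uses exact E- and M-steps, with no step size, pruning or restarts. The result follows from a theorem about arbitrary data sets, which also covers mixtures of linear regressions: with the same form of probability bound, EM attains the supremum of the likelihood over mixtures of all orders. For exactly recorded samples, this holds once a single blank record is appended, and we show that it can fail otherwise. It can also fail if the weights are frozen. The constants are not explicit, and we make no claim of efficiency.
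\end{abstract}

\section{Introduction}

Suppose that data in $\R^d$ come from a mixture of $k$ Gaussians with known covariance,
\begin{equation}\label{eq:gmm}
y_1,\dots,y_n\ \stackrel{\text{i.i.d.}}{\sim}\ \sum_{j=1}^k w_j^*\,\cN(\theta_j^*,I).
\end{equation}
EM \cite{DLR} never decreases the likelihood, but it can stop far below the maximum. Xu, Hsu and Maleki \cite{XHM18} discovered that redundant parameters can prevent this. For two symmetric components, they proved that EM converges globally if it estimates the weights, even when the weights are known. Their experiments suggested a much wider phenomenon. The resulting conjecture is that enough over-parameterization makes randomly initialized EM succeed on general Gaussian mixtures \cite{CSXZ,ZXFD}.

We study this conjecture by fitting $m$ components, where $m$ may be much larger than $k$. In \emph{Model 1} the weights are frozen at $1/m$. In \emph{Model 2} they are estimated along with the means. Both models approximate any mixture as $m$ grows, but EM behaves very differently on them.
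\begin{enumerate}
\item On every data set that satisfies one simple condition, EM for Model 2 attains the global optimum of the likelihood, except with probability exponentially small in $m$. The condition holds for histograms without empty cells. It also holds for any sample, including regression data, after one blank record is appended. The optimum is attained exactly in the limit, with a fixed finite $m$.
\item If the data follow \eqref{eq:gmm} and are recorded on any grid with at least $2k$ cut points per axis, EM recovers the true parameters. The weight errors and the weighted squared errors of the means are $O(1/t+1/\sqrt n)$ after $t$ iterations. The required $m$ depends on neither $t$ nor $n$.
\item EM for Model 1 can fail with probability tending to one as $m\to\infty$. So can EM for Model 2 if our condition is dropped.
\end{enumerate}
Our results leave two questions open. They give no useful bound on how large $m$ must be. Also, the required $m$ may depend on the grid, so they do not settle the conjecture for the idealization in which the sample size and the precision are both infinite.

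\paragraph{Related work.}
Local guarantees for EM are developed in \cite{BWY}, and global ones for two symmetric components in \cite{XHM16,DTZ,XHM18}. With three or more components and fixed weights, bad local maxima exist \cite{Jin}. Balanov and Bendory \cite{BB} recently proved global convergence of population EM with free weights on the line. Their proof counts zeros and is specific to $d=1$. In higher dimensions, global results for over-parameterized models concern gradient EM, for a single Gaussian \cite{XFD} or for well-separated components \cite{ZXFD,ZZXFD}. The algorithm of \cite{ZXFD} nearly optimizes the weights at every iteration, and needs only polynomial time under its separation assumption. Zhang et al.\ \cite{ZZXFD} show that gradient EM can need exponential time when the separation is smaller.

A second line of work optimizes directly over mixing measures. Chizat and Bach \cite{CB} introduced the argument that a fully supported measure cannot converge to a suboptimal limit, because mass would grow wherever the optimality condition fails. Yan, Wang and Rigollet \cite{YWR} proved a conditional result of this kind for Wasserstein--Fisher--Rao (WFR) descent on Gaussian mixtures. Chizat \cite{Chizat} obtained unconditional results for particles whose positions move much more slowly than their weights. EM offers no such control.

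The closest earlier result is by Wang et al.\ \cite{Wang}. They prove that small-step WFR descent converges on every finite sample, and hence reaches the optimum from a fully supported initial measure. We use their device of compressing a measure to boundedly many atoms while preserving its likelihood and gradient norm. Their optimality theorem needs infinitely many particles, and they show that particles resampled from the data can fail. Our theorems concern EM itself, with finitely many components. We must also allow mass to drift to infinity, since the likelihood of a censored record does not decay there. We therefore replace convergence of the trajectory by a bound on its speed of variation that is uniform in $m$. That bound adapts the method of curves of minimal gradient due to Kurdyka and D'Acunto \cite{Kurdyka,DK}.

\section{Theoretical results}

\subsection{Sample-based EM and Population EM}

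We use one notation for exact, rounded and censored data. Let $\phi$ be the standard Gaussian density in any dimension, and $\Phi$ the univariate distribution function.

A \emph{record} $a$ consists of a matrix $X_a$ with rows $x_{al}\in\R^d$ and, for each row, a set $I_{al}\subseteq\R$. This set is either a point or a nondegenerate, possibly unbounded, interval. A component with parameter $\theta$ generates $y\sim\cN(X_a\theta,I)$, and the record reports that $y_l\in I_{al}$ for all $l$. Its likelihood is
\begin{equation}\label{eq:K}
K_a(\theta)=\int\phi(y-X_a\theta)\,\lambda_a(\mathrm{d}y)=\prod_l\kappa_{al}(\ip{x_{al},\theta})\ \in(0,1].
\end{equation}
Here $\lambda_a$ is the product of unit masses at the points and Lebesgue measures on the intervals. Thus $\kappa_{al}(u)$ is $\phi(b-u)$ for a point $b$, and $\Phi(b'-u)-\Phi(b-u)$ for an interval $(b,b')$. Gaussian mixtures have $X_a=I$. For mixtures of linear regressions, $X_a$ is a single row of covariates.

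A \emph{data set} is a list of $M$ records with frequencies $h_a>0$ that sum to one. For a mixing measure $\mu=\sum_iw_i\delta_{\theta_i}$, let
\[
p_a(\mu)=\int K_a\dd\mu,\qquad L(\mu)=-\sum_ah_a\log p_a(\mu),\qquad L^*=\inf_\mu L(\mu).
\]
Mixing measures are finitely supported unless stated otherwise. Since each $K_a$ is bounded and continuous, $L^*$ is also the infimum over all probability measures. Define
\[
D_\mu(\theta)=\sum_a\frac{h_aK_a(\theta)}{p_a(\mu)},\qquad
P_\mu(\theta)=\sum_a\frac{h_aK_a(\theta)}{p_a(\mu)}X_a^\top X_a,\qquad
v_\mu=P_\mu^{-1}\nabla D_\mu .
\]
The function $D_\mu-1$ is Lindsay's gradient function \cite{Lindsay}, and $\int D_\mu\dd\mu=1$.

EM treats the component label and the unreported part of $y$ as missing. Replacing $(w_i,\theta_i)$ by $(w_i',\theta_i+v_i)$ changes the expected complete-data log-likelihood by
\[
\sum_iw_i\Big[D_\mu(\theta_i)\log\frac{w_i'}{w_i}+\ip{v_i,\nabla D_\mu(\theta_i)}-\tfrac12v_i^\top P_\mu(\theta_i)v_i\Big].
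\]
Maximizing this expression gives the EM iteration for Model 2:
\begin{equation}\label{eq:EM}
w_i'=w_iD_\mu(\theta_i),\qquad\theta_i'=\theta_i+v_\mu(\theta_i).
\end{equation}
EM for Model 1 performs only the second update. We write $\mu_t$ for the mixing measure after $t$ iterations.

Our one condition is that the records do not all become impossible as $\theta$ goes to infinity:
\begin{equation}\tag{A}\label{eq:A}
\text{there is $c_0>0$ such that }\ \sum_aK_a(\theta)X_a^\top X_a\succeq c_0I\ \text{ for all }\theta\in\R^d.
\end{equation}
It holds in the following two settings.
\begin{itemize}
\item \emph{Finite precision.} Choose finitely many cut points on each axis, and record the cell that contains each observation. This is rounding, with saturation at the ends of the range. The records are all the cells, $X_a=I$, and $\sum_aK_a=1$. Iteration \eqref{eq:EM} is the classical EM algorithm for grouped data \cite{DLR,MJ}. In \emph{Sample-based EM}, $h$ is the empirical histogram, assumed to have no empty cell. In \emph{Population EM}, $h$ is the vector of true cell probabilities.
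\item \emph{Any sample with one blank record.} A blank record has $X_a=I$ and $I_{al}=\R$, so $K_a=1$. Appending it to $n$ observations multiplies $L$ by $n/(n+1)$ and does not change the maximum likelihood problem. For exact observations from \eqref{eq:gmm}, with the usual responsibilities $\psi_i$, iteration \eqref{eq:EM} reads
\[
w_i'=\frac{w_i+\sum_{r=1}^n\psi_i(y_r)}{n+1},\qquad
\theta_i'=\frac{w_i\theta_i+\sum_{r=1}^n\psi_i(y_r)y_r}{w_i+\sum_{r=1}^n\psi_i(y_r)}.
\]
\end{itemize}

\emph{Random initialization} means that all weights equal $1/m$ and the $\theta_i$ are drawn independently from a law $\nu$. We always assume that $\nu$ has a density bounded below by $c\,e^{-C\|\theta\|^2}$ for some $c,C>0$. Examples are any nondegenerate Gaussian, the mixture \eqref{eq:gmm}, and a random data point plus Gaussian noise.

\subsection{Main theoretical results}

Our first result shows that extra components alone are not enough.

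\begin{theorem}\label{thm:fail}
In each of the following cases there are a data set, a law $\nu$ and $\delta>0$ such that randomly initialized EM has $\inf_tL(\mu_t)\ge L^*+\delta$ with probability tending to one as $m\to\infty$:
\begin{enumerate}
\item[(a)] EM for Model 1, on data in $\R$ that satisfy \eqref{eq:A};
\item[(b)] EM for Model 2, on exact observations in $\R^2$ with $X_a=I$ and no blank record.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fail}. An analogue of (a) for gradient descent appears in \cite{Wang}. In (b), two EM steps empty a part of the parameter space that later turns out to be needed. Condition \eqref{eq:A} prevents this, because it makes the update of the means a surjection of $\R^d$. With \eqref{eq:A} and free weights, no obstruction remains.

\begin{theorem}\label{thm:main}
Fix $\nu$ and any data set that satisfies \eqref{eq:A}. There are $c,C>0$ such that, for every $m$, randomly initialized EM for Model 2 satisfies
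\[
\lim_{t\to\infty}L(\mu_t)=L^*
\]
with probability at least $1-Ce^{-cm}$.
\end{theorem}

The data in Theorem~\ref{thm:main} need not come from a mixture. For exact observations with $X_a=I$ and a blank record, the means stay in the convex hull of the data and the initial means. Every limit point of a successful run is then a nonparametric maximum likelihood estimate, whose statistical accuracy is studied in \cite{SG}. In particular, one blank record repairs the example in Theorem~\ref{thm:fail}(b).

Here is the mechanism. While $\mu_t$ is suboptimal, $D_{\mu_t}$ exceeds one somewhere, and components in that region gain weight geometrically. However, by time $t$ their total weight may be exponentially small in $t$, and the region may disappear before they recover. We need $D_{\mu_t}$ to stay nearly fixed for a period much longer than the whole preceding run. The ascent property of EM bounds the total variation of $D_{\mu_t}$ over $T$ steps only by $O(\sqrt T)$, which is too weak. We prove the bound $O(\sqrt{\log T})$, uniformly in $m$.

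This mechanism brings EM within any fixed distance of $L^*$. Exact convergence then comes from a property of the landscape that holds for all model sizes at once.

\begin{theorem}\label{thm:landscape}
Fix a data set that satisfies \eqref{eq:A}, and $L_0<\infty$. There is a finite set $Z\subset\R$ such that every run of \eqref{eq:EM} with $L(\mu_0)\le L_0$, with any number of components, has $\lim_tL(\mu_t)\in Z$. Consequently, there is $\epsilon_0>0$, independent of $m$, such that every run that reaches $L^*+\epsilon_0$ has $L(\mu_t)\to L^*$.
\end{theorem}

The proof is in Appendix~\ref{app:landscape}.

\begin{remark}
Theorem~\ref{thm:landscape} does not exclude spurious local maxima. It says that adding components cannot create such maxima arbitrarily close to the optimal value.
\end{remark}

We finish with parameter recovery. Let $\mu^*=\sum_{j=1}^kw_j^*\delta_{\theta_j^*}$ have positive weights and distinct means. Let $\Theta^*$ be the set of these means, and $V_1,\dots,V_k$ their Voronoi cells, with ties broken arbitrarily. We measure error by
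\[
W(\mu)=\sum_{j=1}^k|\mu(V_j)-w_j^*|+\int\min\{\dist(\theta,\Theta^*)^2,1\}\dd\mu(\theta).
\]

\begin{theorem}\label{thm:recovery}
Fix $\nu$, any such $\mu^*$ in $\R^d$, and any finite grid with at least $2k$ cut points on each axis. Let $p^*=p(\mu^*)$ be the vector of cell probabilities. There are $c,C,\zeta_0>0$ such that, for every $m$, the following holds with probability at least $1-Ce^{-cm}$ over the initialization. For every histogram $h$ with $\|h-p^*\|\le\zeta_0$, EM for Model 2 satisfies
\[
W(\mu_t)\le C\Big(\frac1t+\|h-p^*\|\Big)\qquad\text{for all }t\ge1.
\]
In particular, Population EM converges weakly to $\mu^*$.
\end{theorem}

The proof is in Appendix~\ref{app:recovery}. A histogram of $n$ independent observations has $\mathbb E\|h-p^*\|^2\le1/n$. So if $n\ge1/(\delta\zeta_0^2)$, Sample-based EM has $W(\mu_t)\le C(1/t+1/\sqrt{\delta n})$ outside an additional event of probability $\delta$. For the means this is the rate $n^{-1/4}$ familiar from over-fitted mixtures \cite{Chen}.

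\subsection{Roadmap of the proof for Theorem~\ref{thm:main}}\label{sec:roadmap}

Fix records that satisfy \eqref{eq:A} and numbers $\eta,L_0>0$. Consider frequencies with $\min_ah_a\ge\eta$, and let $\cS=\{\mu:L(\mu)\le L_0\}$. In Lemmas~\ref{lem:step}--\ref{lem:slow}, the positive constants $c,C,J$ depend only on the records, $\eta$ and $L_0$. They do not depend on $h$ or on the number of components. We measure the distance from stationarity by
\[
G(\mu)=\int\big[(D_\mu-1)^2+\|\nabla D_\mu\|^2\big]\dd\mu .
\]
The first lemma describes one iteration. Part (a) extends the ascent property of mean shift \cite{CP}.

\begin{lemma}[Proved in Appendix~\ref{app:step}]\label{lem:step}
Let $\mu\in\cS$, and let $\mu'$ be its update under \eqref{eq:EM}. Then:
\begin{enumerate}
\item[(a)] $D_\mu(\theta+v_\mu(\theta))\ge D_\mu(\theta)+c\|v_\mu(\theta)\|^2$ for every $\theta\in\R^d$;
\item[(b)] $L(\mu)-L(\mu')\ge c\,G(\mu)$;
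\item[(c)] $\|D_{\mu'}-D_\mu\|_\infty\le C\sqrt{G(\mu)}$;
\item[(d)] every value in $[L(\mu'),L(\mu)]$ equals $L(\tilde\mu)$ for some $\tilde\mu$ with $G(\tilde\mu)\le C\,G(\mu)$.
\end{enumerate}
\end{lemma}

The second lemma says that few values of $L$ are nearly stationary. It is where the finiteness of the list of records is essential. Let
\[
E_s=\{L(\mu):\mu\in\cS,\ G(\mu)\le s^2\},
\]
and write $|E_s|$ for its Lebesgue measure. Single points count as intervals below.

\begin{lemma}[Proved in Appendix~\ref{app:values}]\label{lem:values}
Each $E_s$ is a union of at most $J$ intervals. Moreover, for $0<\gamma\le1/2$,
\[
\int_\gamma^\infty\frac{|E_s|}{s^2}\dd s\le C\sqrt{\log(1/\gamma)}.
\]
\end{lemma}

Together, these lemmas control the variation of the gradient function along any run.

\begin{lemma}[Proved in Appendix~\ref{app:slow}]\label{lem:slow}
Let $\mu_0\in\cS$ and $\Delta_t=\|D_{\mu_{t+1}}-D_{\mu_t}\|_\infty$. Then $\sum_{t<T}\Delta_t\le C\sqrt{\log T}$ for all $T\ge2$.
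\end{lemma}

Conversely, we show that a well-spread run that stays $\epsilon$-suboptimal until time $T$ must have $\sum_{t<T}\Delta_t$ of order at least $\log T/\log\log T$. The two bounds are incompatible for large $T$, which gives the last lemma.

\begin{lemma}[Proved in Appendix~\ref{app:escape}]\label{lem:escape}
Fix records that satisfy \eqref{eq:A}, the law $\nu$, and $\eta,\epsilon\in(0,1)$. There are $T,L_0,c,C$ such that, for every $m$, the following holds with probability at least $1-Ce^{-cm}$ over the initialization. For all $h$ with $\min_ah_a\ge\eta$,
\[
L(\mu_0)\le L_0\qquad\text{and}\qquad L(\mu_T)\le L^*+\epsilon .
\]
\end{lemma}

Theorem~\ref{thm:main} follows by taking $\eta<\min_ah_a$ and $\epsilon<\min\{\epsilon_0,1\}$, with $\epsilon_0$ from Theorem~\ref{thm:landscape}. The proof of that theorem uses only Lemmas~\ref{lem:step} and~\ref{lem:values}.

\appendix

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

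In both examples, $s$ is a sufficiently large constant.

\subsection{Frozen weights}

Take the observations $s,s,s,-s$ and one blank record, and let $\nu=\frac12\cN(s,1)+\frac12\cN(-s,1)$. With probability tending to one, each interval $J_\pm=[\pm s-3,\pm s+3]$ contains at least $49\%$ of the initial means. We show that this property persists.

While it holds, the fitted densities $p_\pm$ at $\pm s$ lie in $[0.49\,\phi(3),1]$. Hence $c_+=3/p_+$ and $c_-=1/p_-$ lie in $[1,C]$ for an absolute constant $C$. The update is
\[
\theta'=\frac{\theta+s\,c_+\phi(\theta-s)-s\,c_-\phi(\theta+s)}{1+c_+\phi(\theta-s)+c_-\phi(\theta+s)}.
\]
For $\theta\in J_+$ this gives $|\theta'-s|\le(3+2sC\phi(2s-3))/(1+\phi(3))\le3$. The same argument applies to $J_-$.

Therefore $p_\pm\le0.51\,\phi(0)+\phi(2s-3)\le0.52\,\phi(0)$ at all times, and so $p_+^3p_-<0.08\,\phi(0)^4$. The measure $\frac34\delta_s+\frac14\delta_{-s}$ has $p_+^3p_-\ge\frac{27}{256}\phi(0)^4>0.1\,\phi(0)^4$. This proves (a).

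\subsection{No blank record}

Choose $s$ so that $q=e^{s^2}$ is an integer. The data points are $y_\pm=(\pm4s,0)$, each with multiplicity $q^{10}$; the point $y_b=(0,-s)$, with multiplicity $q^6$; and the outlier $y_o=(0,3s)$, with multiplicity one. Let $H$ be their convex hull, and $H'=\{\theta\in H:\theta_2\le1\}$. In this subsection, $\theta_2$ denotes the second coordinate of $\theta$. The update $\theta'$ is the average of the four points with weights proportional to $\beta_a(\theta)=h_a\phi(y_a-\theta)/p_a(\mu)$. All means therefore lie in $H$ after one step.

\emph{Entering $H'$.} The data mean $\bar y$ lies on the vertical axis, and $\|\bar y\|\le s/q^4$. If $\mu=\delta_{\bar y}$, then $\beta_a(\theta)$ is proportional to $h_ae^{\ip{y_a,\theta-\bar y}}$. For every $\theta\in H$ we then have
\[
\theta_2'\le\frac{3s\,\beta_o}{\beta_++\beta_-}\le3s\,q^{-10}e^{9s^2+3s\|\bar y\|}<\frac12 .
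\]
By compactness, the update maps $H$ into $H'$ whenever $p(\mu)$ is close enough to $p(\delta_{\bar y})$. One EM step sends $\delta_0$ to $\delta_{\bar y}$. Moreover, $p_a(\mu_1)=\int D_{\mu_0}(\theta)\phi(y_a-\theta')\dd\mu_0(\theta)$ is weakly continuous in $\mu_0$. Indeed, the integrand is jointly continuous in $\theta$ and $p(\mu_0)$, and is bounded locally uniformly in $p(\mu_0)$. Take $\nu=\cN(0,\sigma^2I)$ with $\sigma$ small. Then $\mu_2$ is supported on $H'$ with probability tending to one.

\emph{Staying in $H'$.} We have $\phi(y_o-\theta)/\phi(y_b-\theta)=e^{4s\theta_2-4s^2}$. If $\mu$ is supported on $H'$, then $p_o/p_b\ge e^{-8s^2}$. For $\theta\in H'$ it follows that
\[
\beta_o/\beta_b\le q^{-6}e^{4s-4s^2}e^{8s^2}=e^{4s-2s^2}\le1/3 .
\]
Hence $\theta_2'\le0$, and the means stay in $H'$ forever.

\emph{No optimum is supported on $H'$.} Suppose that a probability measure $\mu$ on $H'$ has $L(\mu)=L^*$. Differentiating in the direction $\delta_\theta-\mu$ gives $D_\mu(\theta)\le1$ for all $\theta$. Since $\int D_\mu\dd\mu=1$, equality holds $\mu$-almost everywhere. Write
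\[
D_\mu(\theta)=\sum_a\frac{h_a}{\pi_a}e^{-\|\theta-y_a\|^2/2},\qquad\pi_a=\int e^{-\|\theta-y_a\|^2/2}\dd\mu .
\]
From $D_\mu(y_a)\le1$ we get $h_a\le\pi_a$. Since $4e^{-2}<1$, the measure $\mu$ is carried by the balls of radius $2$ around the data points. The ball around $y_o$ misses $H'$. Let $\omega$ be the mass of the ball around $y_b$. Integrating $D_\mu=1$ over that ball gives $\omega\le h_b+3\omega e^{-(4s-2)^2/2}$, so $\omega\le2h_b$. Using $h_b/h_o=q^6$ and $1/h_o\le3q^{10}$, we obtain
\[
\pi_o/h_o\le2q^6e^{-(4s-2)^2/2}+3q^{10}e^{-(5s-2)^2/2}<1,
\]
a contradiction. The minimum of $L$ over probability measures on the compact set $H'$ is attained, so it exceeds $L^*$. Since $L(\mu_t)$ is nonincreasing, (b) follows. \qed

\section{Proof of Theorem~\ref{thm:main}}

We prove the four lemmas of Section~\ref{sec:roadmap} in order. We first record some bounds used throughout.

Every term $-h_a\log p_a$ is nonnegative. So $p_a(\mu)\ge\rho:=e^{-L_0/\eta}$ for $\mu\in\cS$. Let $\cS'=\{\mu:\min_ap_a(\mu)\ge\rho/2\}$. The functions $K_a$ have bounded derivatives of every order, and $\eta\le h_a/p_a\le2/\rho$ on $\cS'$. Taking traces in \eqref{eq:A} shows that $\sum_aK_a$ is bounded away from zero. Hence, for $\mu,\tilde\mu\in\cS'$,
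\begin{gather}
c\le D_\mu\le C,\qquad cI\preceq P_\mu\preceq CI,\label{eq:bounds}\\
D_\mu,\ \nabla D_\mu\text{ and }v_\mu\text{ are bounded by $C$ and are $C$-Lipschitz},\label{eq:lip}\\
|L(\mu)-L(\tilde\mu)|+\|D_\mu-D_{\tilde\mu}\|_\infty+\|\nabla D_\mu-\nabla D_{\tilde\mu}\|_\infty\le C\|p(\mu)-p(\tilde\mu)\|.\label{eq:stable}
\end{gather}
We also need to replace distant parameters by nearby ones.

\begin{lemma}[Proved in Appendix~\ref{app:clip}]\label{lem:clip}
There is $C$, depending only on the records, with the following property. For every $\theta\in\R^d$ and $0<\gamma\le1/2$, some $\tilde\theta$ with $\|\tilde\theta\|\le C\sqrt{\log(1/\gamma)}$ satisfies
\[
|K_a(\tilde\theta)-K_a(\theta)|+\|\nabla K_a(\tilde\theta)-\nabla K_a(\theta)\|\le\gamma\qquad\text{for all }a.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

We drop the subscript $\mu$ from $D$, $P$ and $v$. For any $u\in\R^d$,
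\begin{equation}\label{eq:ratio}
\log\frac{\phi(y-X_a(\theta+u))}{\phi(y-X_a\theta)}=\ip{X_au,\,y-X_a\theta}-\tfrac12\|X_au\|^2 .
\end{equation}
Integrate the right side against $(h_a/p_a)\phi(y-X_a\theta)\lambda_a(\mathrm{d}y)$ and sum over $a$. The result is $\ip{u,\nabla D(\theta)}-\frac12u^\top P(\theta)u$. For $u=sv(\theta)$ it equals $(s-s^2/2)\,v^\top Pv$.

The measure just used has total mass $D(\theta)$. Jensen's inequality therefore gives
\[
D(\theta+v)\ge D(\theta)\exp\Big(\frac{v^\top Pv}{2D(\theta)}\Big)\ge D(\theta)+\tfrac12v^\top Pv .
\]
With \eqref{eq:bounds}, this proves (a).

For $s\in[0,1]$, let $\mu^s$ have weights $w_i(1+s(D(\theta_i)-1))$ and atoms $\theta_i+sv(\theta_i)$. This is a probability measure, with $\mu^0=\mu$ and $\mu^1=\mu'$. Write $p_a(\mu^s)/p_a(\mu)$ as an expectation under the posterior law $\phi(y-X_a\theta)\lambda_a(\mathrm{d}y)\mu(\mathrm{d}\theta)/p_a(\mu)$. Apply Jensen's inequality and \eqref{eq:ratio}, and sum with weights $h_a$. This gives
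\begin{align*}
L(\mu)-L(\mu^s)&\ge\int\Big[D\log(1+s(D-1))+\Big(s-\frac{s^2}2\Big)v^\top Pv\Big]\dd\mu\\
&\ge s\int\Big[D\log D-D+1+\tfrac12v^\top Pv\Big]\dd\mu\ \ge\ c\,s\,G(\mu).
\end{align*}
The second inequality uses concavity of the logarithm and $\int D\dd\mu=1$, and the third uses \eqref{eq:bounds}. This proves (b), and shows that $\mu^s\in\cS$.

The functions $K_a$ are bounded and Lipschitz, so
\[
\|p(\mu^s)-p(\mu)\|\le C\int(|D-1|+\|v\|)\dd\mu\le C\sqrt{G(\mu)}.
\]
By \eqref{eq:stable}, this proves (c). By \eqref{eq:lip} and \eqref{eq:stable}, the value of $(D_{\mu^s}-1,\nabla D_{\mu^s})$ at $\theta+sv(\theta)$ differs from that of $(D-1,\nabla D)$ at $\theta$ by at most $C\|v(\theta)\|+C\sqrt{G(\mu)}$. The weights of $\mu^s$ are at most $C$ times those of $\mu$. Hence $G(\mu^s)\le C\,G(\mu)$. Part (d) follows from the intermediate value theorem applied to $s\mapsto L(\mu^s)$. \qed

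\subsection{Proof of Lemma~\ref{lem:values}}\label{app:values}

We call a set or a map \emph{definable} if it can be described by a first-order formula over the reals using real constants, $+$, $\times$, $<$, $\exp$ and $\Phi$. The functions $\exp$ and $\Phi$ are Pfaffian on all of $\R$, so this structure is o-minimal \cite{Wilkie}. We use three standard consequences \cite[Chapters 3, 6 and 7]{vdD}.
\begin{enumerate}
\item[(O1)] In a definable family of subsets of $\R$, every member is a union of a uniformly bounded number of intervals.
\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] For a definable family of maps from subsets of $\R$ to a Euclidean space, each domain splits into a uniformly bounded number of points and open intervals. On each of these intervals, every coordinate of the map is $C^1$ and monotone.
\end{enumerate}

\emph{Step 1: boundedly many atoms.} This step follows \cite{Wang}. Given $\mu$, apply Carath\'eodory's theorem to the $\mu$-average of
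\[
\theta\mapsto\Big((K_a(\theta))_a,\ (D_\mu(\theta)-1)^2+\|\nabla D_\mu(\theta)\|^2\Big)\in\R^{M+1}.
\]
We obtain a measure with at most $M+2$ atoms and the same average. It has the same $p$, hence the same $L$ and $D$, and hence the same $G$. So in the definition of $E_s$ we may restrict to measures $\sum_{i=1}^{M+2}\alpha_i^2\delta_{\theta_i}$ with $\sum_i\alpha_i^2=1$. Call $\xi=(\alpha_i,\theta_i)_i$ a \emph{configuration}. By \eqref{eq:K}, $L$ and $G$ are definable functions of $(\xi,h)$. The first claim of the lemma now follows from (O1), with $(s,h)$ as parameters.

\emph{Step 2: configurations in a ball.} For $R\ge1$, let $g_R(\ell)$ be the minimum of $\sqrt G$ over configurations in $\cS'$ with $L=\ell$ and $\max_i\|\theta_i\|\le R$. This set of configurations is compact. If it is empty, put $g_R(\ell)=\infty$. By (O2) there is a minimizer $\xi(\ell)$ that is definable in $(\ell,R,h)$. Split its domain as in (O3).

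On each open interval, differentiate the identity $L(\xi(\ell))=\ell$. Since $\sum_i\alpha_i\dot\alpha_i=0$, the Cauchy--Schwarz inequality gives
\[
1=-\sum_i\Big[2\alpha_i\dot\alpha_i\big(D(\theta_i)-1\big)+\alpha_i^2\ip{\nabla D(\theta_i),\dot\theta_i}\Big]\le2\,g_R(\ell)\,\|\dot\xi(\ell)\|,
\]
where $D$ belongs to the configuration $\xi(\ell)$. Every coordinate of $\xi$ is monotone on the interval and takes values in $[-R,R]$. The numbers of coordinates and intervals are bounded independently of $R$ and $h$. Therefore
\begin{equation}\label{eq:talweg}
\int_\R\frac{\mathrm{d}\ell}{g_R(\ell)}\le CR .
\end{equation}
By (O1), each set $F_{R,s}=\{\ell:g_R(\ell)\le s\}$ is a union of at most $J'$ intervals, with $J'$ independent of $(R,s,h)$.

\emph{Step 3: arbitrary configurations.} Fix $\gamma$. Apply Lemma~\ref{lem:clip} to every atom of a configuration $\mu\in\cS$, with a small constant multiple of $\gamma$ as the tolerance. The resulting configuration $\tilde\mu$ lies in $\cS'$, and its atoms have norm at most $R=C\sqrt{\log(1/\gamma)}$. By \eqref{eq:stable} and Minkowski's inequality,
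\[
|L(\tilde\mu)-L(\mu)|\le\gamma,\qquad\sqrt{G(\tilde\mu)}\le\sqrt{G(\mu)}+\gamma .
\]
So for $s\ge\gamma$, every point of $E_s$ is within distance $\gamma$ of $F_{R,2s}$. Hence $|E_s|\le|F_{R,2s}|+2J'\gamma$. By Fubini's theorem and \eqref{eq:talweg},
\[
\int_\gamma^\infty\frac{|E_s|}{s^2}\dd s\le\int_0^\infty\frac{|F_{R,2s}|}{s^2}\dd s+2J'=\int_\R\frac{2\dd\ell}{g_R(\ell)}+2J'\le C\sqrt{\log(1/\gamma)}.
\]
This proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

Let $g_t=\sqrt{G(\mu_t)}$ and $I_t=[L(\mu_{t+1}),L(\mu_t)]$. The intervals $I_t$ have disjoint interiors. By Lemma~\ref{lem:step}(b), $|I_t|\ge c\,g_t^2$. By Lemma~\ref{lem:step}(d), there is $C_1\ge1$ such that $I_t\subseteq E_s$ whenever $s\ge C_1g_t$. Therefore
\[
\int_{1/T}^\infty\frac{|E_s|}{s^2}\dd s\ \ge\sum_{t:\,g_t\ge1/T}\frac{|I_t|}{C_1g_t}\ \ge\ \frac c{C_1}\sum_{t:\,g_t\ge1/T}g_t .
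\]
The steps $t<T$ with $g_t<1/T$ contribute at most one to $\sum_{t<T}g_t$. So Lemma~\ref{lem:values} gives $\sum_{t<T}g_t\le C\sqrt{\log T}$, and Lemma~\ref{lem:step}(c) finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

\emph{Step 1: the initialization.} For an integer $T\ge3$, let $\cE_T$ be the event that
\begin{equation}\label{eq:spread}
\mu_0(B(z,r))\ge\tfrac12\,\nu(B(z,r/2))\qquad\text{whenever }\|z\|\le T\text{ and }e^{-T^2}\le r\le1 .
\end{equation}
Tile $\R^d$ with cubes of diameter $e^{-T^2}/2$. Finitely many of them meet $B(0,T+1)$, and each has positive $\nu$-measure. By the Chernoff bound, a cube $Q$ has $\mu_0(Q)<\nu(Q)/2$ with probability at most $e^{-m\nu(Q)/8}$. The cubes that meet $B(z,r/2)$ lie inside $B(z,r)$. Hence $\cE_T$ has probability at least $1-C_Te^{-c_Tm}$ for some $c_T,C_T>0$.

On $\cE_T$, the case $z=0$, $r=1$ of \eqref{eq:spread} bounds every $p_a(\mu_0)$ from below. So $L(\mu_0)\le L_0$, where $L_0$ depends only on the records and $\nu$. We use this $L_0$ in Lemmas~\ref{lem:step}--\ref{lem:slow}. From now on, constants may also depend on $\nu$ and $\epsilon$, but not on $T$, $m$ or $h$.

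Assume that $\cE_T$ holds and that $L(\mu_T)>L^*+\epsilon$. We derive a contradiction once $T$ exceeds a constant. Write $\tau=\sqrt{\log T}\ge1$, $D_t=D_{\mu_t}$ and $v_t=v_{\mu_t}$.

\emph{Step 2: orbits.} For any $z_0\in\R^d$, define $z_{t+1}=z_t+v_t(z_t)$, and let $\Psi_t(z_0)=z_t$. The fitted means follow such orbits. Lemma~\ref{lem:step}(a) gives
\begin{equation}\label{eq:orbit}
D_{t+1}(z_{t+1})\ge D_t(z_t)+c\|z_{t+1}-z_t\|^2-\Delta_t .
\end{equation}
Summing, and using \eqref{eq:bounds} and Lemma~\ref{lem:slow}, we get $\sum_{t<T}\|z_{t+1}-z_t\|^2\le C\tau$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
\|\Psi_t(z)-z\|^2\le Ct\tau\qquad\text{for all }z\in\R^d\text{ and }t\le T.
\end{equation}
By \eqref{eq:lip}, $\Psi_t$ is $e^{Ct}$-Lipschitz. It is also surjective. Indeed, $v_t$ is bounded and continuous, so for any $b$ the map $z\mapsto b-v_t(z)$ has a fixed point by Brouwer's theorem.

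\emph{Step 3: some weight lies where $D_t$ is large.} Fix $1\le t\le T$. Choose $\mu^\circ$ with $L(\mu_t)-L(\mu^\circ)>\epsilon$. By Jensen's inequality,
\[
\epsilon<\sum_ah_a\log\frac{p_a(\mu^\circ)}{p_a(\mu_t)}\le\log\int D_t\dd\mu^\circ .
\]
So $D_t>1+\epsilon$ at some point. By Lemma~\ref{lem:clip} and \eqref{eq:lip}, there are a constant $r_0\in(0,1]$ and a point $b$ with $\|b\|\le C$ such that $D_t\ge1+\epsilon/2$ on $B(b,r_0)$.

Choose $z$ with $\Psi_t(z)=b$. By \eqref{eq:drift}, $\|z\|^2\le Ct\tau$. The map $\Psi_t$ sends $B(z,r_0e^{-Ct})$ into $B(b,r_0)$. For large $T$, \eqref{eq:spread} applies to the former ball. The lower bound on the density of $\nu$ then shows that its $\mu_0$-mass is at least $e^{-Ct\tau}$. By \eqref{eq:bounds}, each iteration multiplies each weight by at least a positive constant. Hence there is a constant $C_2$ such that
\begin{equation}\label{eq:mass}
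\mu_t\big(\{D_t\ge1+\epsilon/2\}\big)\ge e^{-C_2t\tau}\qquad\text{for }1\le t\le T.
\end{equation}

\emph{Step 4: $D_t$ must keep changing.} Let $\Lambda=2+\lfloor C_2\tau/\log(1+\epsilon/4)\rfloor$. We claim that
\begin{equation}\label{eq:window}
\sum_{u=t}^{\Lambda t-1}\Delta_u>\epsilon/4\qquad\text{whenever }t\ge1\text{ and }\Lambda t\le T.
\end{equation}
Suppose that this fails for some $t$, and consider the components counted in \eqref{eq:mass}. By \eqref{eq:orbit}, the value of $D_u$ at each of their means is at least $1+\epsilon/4$ for $t\le u<\Lambda t$. Their total weight at time $\Lambda t$ is then at least
\[
e^{-C_2t\tau}(1+\epsilon/4)^{(\Lambda-1)t}>1,
\]
which is impossible.

Apply \eqref{eq:window} with $t=1,\Lambda,\Lambda^2,\dots$, and compare with Lemma~\ref{lem:slow}. We obtain
\[
\frac\epsilon4\Big\lfloor\frac{\log T}{\log\Lambda}\Big\rfloor\le C\sqrt{\log T}.
\]
Since $\log\Lambda=O(\log\log T)$, this is false for all sufficiently large $T$. Fixing one such $T$ proves the lemma. \qed

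\section{Proof of Theorem~\ref{thm:landscape}}\label{app:landscape}

Take $\eta=\min_ah_a$ and let $Z=\bigcap_{s>0}\overline{E_s}$. The sets $E_s$ increase with $s$, so Lemma~\ref{lem:values} gives $|E_\gamma|\le C\gamma\sqrt{\log(1/\gamma)}$. Thus $Z$ can be covered by $J$ intervals of arbitrarily small total length. It follows that $Z$ has at most $J$ points.

Consider any run with $L(\mu_0)\le L_0$. Lemma~\ref{lem:step}(b) shows that $L(\mu_t)$ converges and that $G(\mu_t)\to0$. For every $s>0$ we therefore have $L(\mu_t)\in E_s$ for all large $t$. So $\lim_tL(\mu_t)\in Z$.

For the last statement, take $L_0=L^*+1$, and choose $\epsilon_0\in(0,1)$ so that $Z$ does not meet $(L^*,L^*+\epsilon_0]$. \qed

\section{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

Write $e(\mu)=\|p(\mu)-p^*\|$, $\zeta=\|h-p^*\|$, and
\[
Q(\mu)=\int\min\{\dist(\theta,\Theta^*)^2,1\}\dd\mu .
\]
Call $\delta\in(0,1)$ \emph{small} if the closed balls $B_j=B(\theta_j^*,\delta)$ are disjoint. The mass outside these balls is at most $Q(\mu)/\delta^2$. We use two lemmas, whose constants depend only on $\mu^*$ and the grid, and on $\delta$ where indicated.

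\begin{lemma}[Proved in Appendix~\ref{app:ident}]\label{lem:ident}
Every $\mu$ satisfies $Q(\mu)\le Ce(\mu)$. For every small $\delta$ and every $j$,
\[
|\mu(B_j)-w_j^*|+\Big\|\int_{B_j}(\theta-\theta_j^*)\dd\mu\Big\|\le C_\delta\,e(\mu).
\]
Consequently, $W(\mu)\le Ce(\mu)$.
\end{lemma}

\begin{lemma}[Proved in Appendix~\ref{app:local}]\label{lem:local}
There are $c,e_0>0$ and $C_3\ge1$ such that $G(\mu)\ge c\,e(\mu)^3$ whenever $C_3\zeta\le e(\mu)\le e_0$.
\end{lemma}

The use of identifiability to obtain a local gradient inequality, and the resulting rate $t^{-2}$ for the loss, parallel the analysis of separated mixtures in \cite{ZXFD}.

Apply Lemma~\ref{lem:escape} with $\eta=\frac12\min_ap_a^*$ and a small $\epsilon$ chosen below. Work on its event, and take $\zeta_0\le\eta$, so that $\min_ah_a\ge\eta$. Let
\[
R_t=\sum_ah_a\log\frac{h_a}{p_a(\mu_t)}.
\]
This differs from $L(\mu_t)$ by a constant. The numbers $p_a(\mu_t)$ are bounded below, so Pinsker's inequality and the $\chi^2$ bound give
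\begin{equation}\label{eq:KL}
\tfrac12\|h-p(\mu_t)\|^2\le R_t\le C\|h-p(\mu_t)\|^2 .
\end{equation}
Since $L^*\le L(\mu^*)$, we have $R_t\le\epsilon+C\zeta^2$ for $t\ge T$. Choose $\epsilon$ and $\zeta_0$ so small that this forces $e(\mu_t)\le e_0$.

By \eqref{eq:KL}, there is $C_4$ such that $R_t>C_4\zeta^2$ implies both $e(\mu_t)\ge C_3\zeta$ and $e(\mu_t)^2\ge cR_t$. For such $t\ge T$, Lemmas~\ref{lem:step}(b) and~\ref{lem:local} give $R_{t+1}\le R_t-cR_t^{3/2}$. Hence $R_{t+1}^{-1/2}\ge R_t^{-1/2}+c/2$. As $R_t$ is nonincreasing,
\[
R_t\le\max\big\{C_4\zeta^2,\ C(t-T)^{-2}\big\}\qquad\text{for all }t>T.
\]
By \eqref{eq:KL} and Lemma~\ref{lem:ident}, $W(\mu_t)\le C(1/t+\zeta)$ for $t\ge2T$. Since $W\le3$ always, enlarging $C$ covers the remaining $t$. \qed

\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

Let $R\ge1$. For each row $x=x_{al}$, impose one constraint on $\tilde\theta$:
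\[
\begin{cases}
\ip{x,\tilde\theta}=\ip{x,\theta}&\text{if }|\ip{x,\theta}|\le R,\\
\ip{x,\tilde\theta}\ge R&\text{if }\ip{x,\theta}>R,\\
\ip{x,\tilde\theta}\le-R&\text{if }\ip{x,\theta}<-R.
\end{cases}
\]
The point $\theta$ satisfies these constraints. By Hoffman's bound \cite{Hoffman}, a nonempty polyhedron $\{z:Az\le b\}$ contains a point of norm at most $C_A\|b\|$, where $C_A$ depends only on $A$. Only finitely many matrices $A$ arise here, and the entries of $b$ are at most $R$ in absolute value. So there is a solution with $\|\tilde\theta\|\le CR$.

On each of the half-lines $u\ge R$ and $u\le-R$, the function $\kappa_{al}$ is within $Ce^{-R^2/4}$ of a constant, and $|\kappa_{al}'|\le Ce^{-R^2/4}$. Hence every factor in \eqref{eq:K}, and its derivative, changes by at most $Ce^{-R^2/4}$ when $\theta$ is replaced by $\tilde\theta$. All factors and their derivatives are bounded, so the same estimate holds for $K_a$ and $\nabla K_a$. Take $R$ to be a large multiple of $\sqrt{\log(1/\gamma)}$. \qed

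\subsection{Proof of Lemma~\ref{lem:ident}}\label{app:ident}

Let $\cU$ be the span of the functions $K_a$. Each $u\in\cU$ is bounded, has bounded derivatives, and satisfies
\begin{equation}\label{eq:test}
\Big|\int u\dd(\mu-\mu^*)\Big|\le C_u\,e(\mu).
\end{equation}
The space $\cU$ is the tensor product, over the axes $l$, of the spaces spanned by $1$ and the functions $\Phi(\cdot-b)$, where $b$ is a cut point on axis $l$. We construct test functions in $\cU$ by the classical method of Chebyshev systems \cite{KS}.

\emph{One axis.} Let $u$ be a nonconstant combination of $1$ and $r$ of the functions $\Phi(\cdot-b)$. Then $u'/\phi$ is a nonzero combination of $r$ distinct real exponentials. So $u'$ has at most $r-1$ real zeros and $u$ has at most $r$, counted with multiplicity. Let $A_l$ be the set of $l$-th coordinates of the true means, and let $q=|A_l|\le k$.

First use $r=2q-1$ cut points. The resulting space has dimension $2q$. By the zero count, the map $u\mapsto(u,u')|_{A_l}$ is injective on it, and hence onto $\R^{2q}$.

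Next use $r=2q$ cut points. By counting dimensions, some nonzero $u_l$ vanishes on $A_l$ together with its derivative. These zeros are exactly double, and there are no others. After a change of sign, $u_l>0$ off $A_l$ and $u_l''>0$ on $A_l$. The points of $A_l$ and Rolle's theorem account for all $2q-1$ possible zeros of $u_l'$. So $u_l$ increases as its argument moves away from the convex hull of $A_l$. Therefore
\[
u_l\ge c\min\{\dist(\cdot,A_l)^2,1\}.
\]

\emph{All axes.} Let $\Gamma=A_1\times\dots\times A_d\supseteq\Theta^*$. By taking tensor products, we can prescribe the values and gradients of a function in $\cU$ at all points of $\Gamma$. Choose $\chi\in\cU$ with zero gradient on $\Gamma$, value $0$ on $\Theta^*$, and value $1$ on $\Gamma\setminus\Theta^*$. Let $U\in\cU$ be the sum of the functions $u_l$, each applied to its own coordinate. If $z$ is a point of $\Gamma$ nearest to $\theta$, then
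\[
U(\theta)\ge c\min\{\|\theta-z\|^2,1\},\qquad\chi(\theta)\ge\chi(z)-C\min\{\|\theta-z\|^2,1\}.
\]
So for small $\beta>0$, the function $U+\beta\chi$ vanishes on $\Theta^*$ and is at least $c'\min\{\dist(\theta,\Theta^*)^2,1\}$, with $c'>0$. Now \eqref{eq:test} gives $Q(\mu)\le Ce(\mu)$.

For any $u\in\cU$, Taylor expansion on the balls $B_j$ gives
\[
\int u\dd(\mu-\mu^*)=\sum_j\Big[(\mu(B_j)-w_j^*)\,u(\theta_j^*)+\Big\langle\nabla u(\theta_j^*),\int_{B_j}(\theta-\theta_j^*)\dd\mu\Big\rangle\Big]+O\big(Q(\mu)/\delta^2\big).
\]
Choose $u$ so that one of its values and first partial derivatives on $\Theta^*$ equals one and the others vanish. Then \eqref{eq:test} yields the second claim. The last claim follows by fixing $\delta$, since $|\mu(V_j)-\mu(B_j)|\le Q(\mu)/\delta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Write $e$, $G$, $Q$ and $p_a$ for the values at $\mu$. We may assume $e>0$. We will choose a small $\delta$ first and $e_0$ afterwards. Constants without the subscript $\delta$ do not depend on $\delta$. By Lemma~\ref{lem:ident}, we may take $e_0\le1$ so small that $p_a\ge p_a^*/2$ and $\mu(B_j)\ge w_j^*/2$ for all $a$ and $j$.

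Since $\sum_aK_a=1$,
\[
f:=D_\mu-1=\sum_a\frac{h_a-p_a}{p_a}K_a .
\]
As $\zeta\le e$, the function $f$ and its first three derivatives are bounded by $Ce$. Also $\int f\dd\mu=0$. So, if $C_3$ is large enough,
\begin{equation}\label{eq:lower}
\sum_jw_j^*f(\theta_j^*)=\int f\dd(\mu^*-\mu)=\sum_a\frac{(h_a-p_a)(p_a^*-p_a)}{p_a}\ge e^2-C\zeta e\ge\frac{e^2}2 .
\end{equation}

We now bound the left side from above. Let $\mathbb E_j$ denote the average under $\mu$ conditioned on $B_j$. By Lemma~\ref{lem:ident},
\[
\mathbb E_j\|\theta-\theta_j^*\|^2\le Ce,\qquad\|\mathbb E_j(\theta-\theta_j^*)\|\le C_\delta e,\qquad\mathbb E_j\big[f^2+\|\nabla f\|^2\big]\le CG .
\]
In particular, $\|\nabla f(\theta_j^*)\|\le\mathbb E_j\|\nabla f\|+Ce\,\mathbb E_j\|\theta-\theta_j^*\|\le C(\sqrt G+e^{3/2})$. The trapezoid rule gives
\[
f(\theta_j^*)=f(\theta)+\tfrac12\ip{\theta_j^*-\theta,\ \nabla f(\theta)+\nabla f(\theta_j^*)}+O\big(e\|\theta-\theta_j^*\|^3\big).
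\]
Applying $\mathbb E_j$, and using $\|\theta-\theta_j^*\|\le\delta$ on $B_j$, we get
\[
|f(\theta_j^*)-\mathbb E_jf|\le C\delta e^2+C_\delta\big(\sqrt{eG}+e^{5/2}\big).
\]
Let $O$ be the complement of the balls $B_j$, so that $\mu(O)\le C_\delta e$. Since $\int f\dd\mu=0$,
\[
\Big|\sum_jw_j^*\,\mathbb E_jf\Big|=\Big|\sum_j(w_j^*-\mu(B_j))\,\mathbb E_jf-\int_Of\dd\mu\Big|\le C_\delta\sqrt{eG}.
\]
Combining the last two displays with \eqref{eq:lower} yields
\[
\frac{e^2}2\le C\delta e^2+C_\delta\big(\sqrt{eG}+e^{5/2}\big).
\]
Choose $\delta$ so that $C\delta\le1/8$, and then $e_0$ so that $C_\delta\sqrt{e_0}\le1/8$. Then $e^2/4\le C_\delta\sqrt{eG}$, which gives $G\ge c\,e^3$. \qed

\end{document}
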